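\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ini}{\text{i}}
\newcommand{\fin}{\text{f}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}

\begin{document}

\title{The fastest thermal route for many harmonic modes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how fast an overdamped harmonic system with many normal modes can be taken between two equilibrium states when the bath temperature is the only control. The initial and final temperatures $T_{\ini}\neq T_{\fin}$ lie strictly inside the allowed range. Let $S_k=\sum\kappa^{-k}$, summed over the distinct stiffnesses of the modes. We prove that the minimum connection time is $S_1+O(S_3^{1/3})$ for every spectrum, with a constant that depends only on the temperatures. To leading order, therefore, the relaxation times of the modes add up. If the temperature is only required to be non-negative and the slowest mode contributes a vanishing fraction of $S_3$, the correction is universal. It is asymptotically $XS_3^{1/3}$, where $X$ is the largest zero (for heating) or pole (for cooling) of the Painlev\'e II transcendent that decays as $\sqrt{T_{\ini}/T_{\fin}}\,\Ai(x)$. The optimal protocols then open with heating pulses at universal rescaled instants. Finally, we consider a continuous band of stiffnesses, each mode of which must reach the target with precision $\epsilon$. As $\epsilon\to0$, optimal control beats a sudden quench by a factor equal to a complete elliptic integral, which is $\pi/2$ for an infinitely broad band.
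\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A suitable time-dependent driving can bring a stochastic system to a new stationary state in a finite time~\cite{review}. Classical speed limits bound this time from below in terms of a cost, such as the entropy production or the integrated Fisher information~\cite{shiraishi,ito}. These bounds become empty when the cost is allowed to diverge. Yet a system with many degrees of freedom and a single control cannot be hurried at will, even at infinite cost, and one would like to know what sets its true speed limit.

Prados~\cite{prados} addressed this question with optimal control theory. For a granular gas described by two variables, he found that the fastest connection alternates between the extreme values of the noise intensity. It takes a non-zero time because this intensity cannot be negative. To explore what happens with more variables, he considered a Brownian particle in a $d$-dimensional harmonic trap controlled through the bath temperature, a kind of control that is available in experiments~\cite{martinez,pires}. He solved the cases $d\le3$ and observed that each new mode lengthens the connection.

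Patr\'on, Prados and Plata~\cite{patron,thesis} studied this \emph{thermal brachistochrone} in depth. They reduced it to $d$ transcendental equations for the durations of the bangs and analysed them for $d\le3$. They also discovered that a new mode adds a finite time even if its stiffness is arbitrarily close to that of another mode. In the control literature, Loh\'eac, Tr\'elat and Zuazua proved that a sign constraint imposes a waiting time on the heat equation and gave bounds for it~\cite{ltz17}. They also showed that, for finite-dimensional systems with real spectrum, the time-optimal non-negative control is a unique train of impulses~\cite{ltz21}. The structure of the optimal protocol is thus known. To our knowledge, its duration has not been determined for a general system with many modes, even to leading order.

Here we solve this problem for overdamped harmonic systems, with end temperatures strictly inside the allowed range. First, the minimum time equals the \emph{sum} of the distinct relaxation times $1/\kappa$ of the normal coordinates, up to an error of order $(\sum\kappa^{-3})^{1/3}$. This holds for every spectrum, whatever its gaps. Second, when the only constraint is $T\ge0$ and no mode dominates $\sum\kappa^{-3}$, we identify the error. Its coefficient depends only on $T_{\ini}/T_{\fin}$ and is given by the second Painlev\'e equation. Third, for a continuous band of modes and a small tolerance, we find the exact factor by which control can beat free relaxation.

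Several ingredients have earlier sources. The link between controllability and the convergence of $\sum1/\kappa$ is classical in the moment method~\cite{fattorini}. Sums of inverse rates also govern the tracking cost of non-minimum-phase systems~\cite{qiu} and bound the extreme zero of M\"untz--Legendre polynomials~\cite{stefansson}. The relation between the Airy kernel and Painlev\'e II is taken from Tracy and Widom~\cite{tw}. The same transcendents are known to describe orthogonal polynomials whose weight jumps at a soft edge~\cite{xu,bci}. Our use of exponential weights follows Combes and Thomas~\cite{ct}, and our choice of rates for a band is the one used in Zolotarev's problem~\cite{gonchar}.

The model is set up in Sec.~\ref{sec:model}. Section~\ref{sec:control} poses the control problem and states the three theorems, which are proved in Secs.~\ref{sec:sum}, \ref{sec:many} and \ref{sec:band}. Their consequences and limitations are discussed in Sec.~\ref{sec:discussion}. Two technical estimates are left to the Appendices.

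\section{Evolution equations}\label{sec:model}

Consider overdamped Brownian particles in a quadratic potential, which may include interactions, immersed in a bath at temperature $T(t)$. The friction coefficient and Boltzmann's constant are set to one. Let $\kappa_\beta>0$ be the stiffness of the normal mode $\beta$. If the system starts at equilibrium, the modes remain independent centred Gaussians, and their variances obey $d\sigma_\beta^2/dt=-2\kappa_\beta\sigma_\beta^2+2T$~\cite{prados}. In terms of the mode temperatures $\theta_\beta\equiv\kappa_\beta\sigma_\beta^2$,
\begin{equation}\label{eq:evol}
\dot\theta_\beta=\lambda_\beta\,[T(t)-\theta_\beta],\qquad \lambda_\beta\equiv2\kappa_\beta .
\end{equation}
The system is at equilibrium at temperature $T$ if and only if every $\theta_\beta$ equals $T$. We take the target temperature as our unit, so that $T_{\fin}=1$ and
\begin{equation}
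\theta_\beta(0)=r\equiv T_{\ini}/T_{\fin}\neq1 .
\end{equation}

Modes with exactly the same stiffness evolve identically. The \emph{spectrum} $\Sigma$ is therefore the set of distinct stiffnesses, which is finite or countable unless otherwise stated. We write $\kappa_{\min}=\inf\Sigma$ and
\begin{equation}
S_k\equiv\sum_{\kappa\in\Sigma}\kappa^{-k}.
\end{equation}
For a non-degenerate system, $S_1$ is the total mean square displacement at equilibrium divided by the temperature.

After a sudden quench of the bath to $T=1$, we have $\theta_\beta-1=(r-1)e^{-\lambda_\beta t}$. All modes are within $\epsilon|r-1|$ of the target after the relaxation time
\begin{equation}\label{eq:tR}
t_R(\epsilon)=\frac{\ln(1/\epsilon)}{2\kappa_{\min}},
\end{equation}
which involves only the slowest mode.

\section{Engineered swift relaxation}\label{sec:control}

\subsection{The control problem}

A \emph{protocol} of duration $t_{\fin}$ is a temperature $T(t)$ on $[0,t_{\fin}]$ with $T_{\min}\le T(t)\le T_{\max}$. We assume throughout that
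\begin{equation}\label{eq:bounds}
0\le T_{\min}<\min(r,1),\qquad \max(r,1)<T_{\max}\le\infty .
\end{equation}
If $T_{\max}=\infty$, then $T(t)\,dt$ may be any finite measure obeying the lower bound, so that instantaneous heating pulses are allowed. We call the bath \emph{ideal} if $T_{\min}=0$ and $T_{\max}=\infty$. The bath is held at $r$ before the protocol and at $1$ after it.

It is convenient to count time backwards, $s=t_{\fin}-t$. The \emph{history} of the protocol is the non-negative measure $w=T\,ds$ on the real line. It equals $ds$ for $s<0$ and $r\,ds$ for $s>t_{\fin}$. We put $h=w-ds$ and denote Laplace transforms by $\hat h(z)=\int e^{-zs}h(ds)$. Solving Eq.~\eqref{eq:evol} gives $\theta_\beta(t_{\fin})-1=E(\lambda_\beta)$, where
\begin{equation}\label{eq:E}
E(z)\equiv z\hat h(z)=z\int_{[0,t_{\fin}]}e^{-zs}\,w(ds)+re^{-zt_{\fin}}-1 .
\end{equation}
This function is entire, $E(0)=r-1\ne0$, and
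\begin{equation}\label{eq:Ebound}
|E(z)|\le M|1+z|\quad\text{for }\re z\ge0,\qquad M\equiv w([0,t_{\fin}])+r+1 .
\end{equation}

A protocol is a \emph{connection} if $E(\lambda_\beta)=0$ for all $\beta$. The infimum of the durations of all connections is denoted by $t_{\min}$. Any protocol can be lengthened without changing $E$, by waiting at temperature $r$ before starting.

We also allow $\Sigma$ to list a value $k$ times. This means that $E$ must vanish to order $k$ at the corresponding rate, and that the value is counted $k$ times in $S_1$ and $S_3$. This is the almost degenerate problem of Ref.~\cite{patron}, and it will provide us with a solvable case. Theorems~\ref{th:sum} and \ref{th:painleve} are proved in this generality.

\subsection{Minimum connection time}

\begin{theorem}[Sum rule]\label{th:sum}
A connection exists if and only if $S_1<\infty$. In that case,
\begin{equation}\label{eq:sum}
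|t_{\min}-S_1|\le C\,S_3^{1/3},
\end{equation}
where $C$ depends only on $r$, $T_{\min}$ and $T_{\max}$.
\end{theorem}

Since $S_3\le S_1/\kappa_{\min}^2$, the relative error in $t_{\min}\simeq S_1$ is at most $C(\kappa_{\min}S_1)^{-2/3}$. It vanishes whenever the slowest mode contributes a vanishing fraction of $S_1$.

To describe the correction, let $q_r$ be the solution of~\cite{as,hm}
\begin{equation}\label{eq:PII}
q''=xq+2q^3,\qquad q(x)\sim\sqrt r\,\Ai(x)\quad(x\to+\infty),
\end{equation}
and define
\begin{equation}\label{eq:X}
X(r)=\begin{cases}
\text{the largest real zero of }q_r, & 0<r<1\ \text{(heating)},\\
\text{the largest real pole of }q_r, & r>1\ \text{(cooling)}.
\end{cases}
\end{equation}
Let $K(x,y)=\int_0^\infty\Ai(x+v)\Ai(y+v)\,dv$ be the Airy kernel. We denote by $Q$ a non-zero solution, square integrable on $(X,\infty)$, of
\begin{equation}\label{eq:Q}
Q(x)-r\int_{X(r)}^\infty K(x,y)Q(y)\,dy=\begin{cases}\Ai(x), & r<1,\\ 0,& r>1.\end{cases}
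\end{equation}
It is an entire function. The existence of $X$ and $Q$ follows from Sec.~\ref{sec:laguerre}.

\begin{theorem}[Universal correction]\label{th:painleve}
Let the bath be ideal and $r$ be fixed. Along any sequence of spectra with $S_1<\infty$ and $\kappa_{\min}^3S_3\to\infty$,
\begin{equation}\label{eq:main}
t_{\min}=S_1+\left[X(r)+o(1)\right]S_3^{1/3}.
\end{equation}
Moreover, take any connections whose durations obey Eq.~\eqref{eq:main}, and write their histories as $T\,dx$ with $x=(s-S_1)/S_3^{1/3}$. These measures are locally uniformly bounded. On $(-\infty,X(r)]$, each of their vague limit points is a sum of Dirac masses located at zeros of $Q$.
\end{theorem}

The hypothesis holds, for instance, for $N\to\infty$ distinct stiffnesses placed arbitrarily in a fixed compact subinterval of $(0,\infty)$.

In that example the exact connection time grows with the size of the system, so it is natural to allow a tolerance. For any set $\Sigma$, possibly uncountable, let $t_{\min}(\epsilon)$ be the infimum of the durations of the protocols such that
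\begin{equation}\label{eq:tolerance}
|E(2\kappa)|\le\epsilon|r-1|\quad\text{for all }\kappa\in\Sigma .
\end{equation}
This is the criterion that defines $t_R(\epsilon)$.

\begin{theorem}[Acceleration factor]\label{th:band}
Let $\Sigma$ be the whole band $\kappa_-\le\kappa\le\kappa_+$, with $0<\kappa_-<\kappa_+\le\infty$. Then
\begin{equation}\label{eq:accel}
\lim_{\epsilon\to0}\frac{t_R(\epsilon)}{t_{\min}(\epsilon)}=\mathbf K\!\left(\frac{\kappa_-}{\kappa_+}\right),\qquad
\mathbf K(k)\equiv\int_0^1\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}} .
\end{equation}
In particular, the limit is $\pi/2$ for $\kappa_+=\infty$.
\end{theorem}

\section{The sum rule}\label{sec:sum}

Suppose that a connection exists. By Eq.~\eqref{eq:Ebound}, $E/(1+z)$ is bounded in the right half-plane, and it is not identically zero. Its zeros thus satisfy the Blaschke condition $\sum\lambda_\beta/(1+\lambda_\beta^2)<\infty$~\cite{duren}. They do not accumulate at the origin, because $E(0)\neq0$. Hence $S_1<\infty$, which we assume from now on.

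\subsection{The connection as a delay}\label{sec:delay}

We choose the unit of time so that $S_3=1$. Then $\lambda_\beta\ge2$ and $\sum\lambda_\beta^{-3}=1/8$. Define
\begin{equation}\label{eq:B}
B(z)=\prod_\beta\frac{\lambda_\beta-z}{\lambda_\beta+z},\qquad \Phi(z)=e^{S_1z}B(z).
\end{equation}
A protocol is a connection when $B$ divides $E$. Now, $B$ is the transfer function of a lossless filter that delays slow signals by $S_1$, and $\Phi$ describes the distortion that remains once this delay is removed. The proof consists in showing that the distortion is small on time scales much longer than one.

On the imaginary axis $\Phi(i\omega)=e^{i\psi(\omega)}$, with $\psi=2\sum_\beta[\omega/\lambda_\beta-\arctan(\omega/\lambda_\beta)]$. Termwise differentiation gives
\begin{equation}\label{eq:psi}
|\psi|\le\frac{|\omega|^3}{12},\qquad|\psi'|\le\frac{\omega^2}{4},\qquad|\psi''|\le\frac{|\omega|}{2},\qquad|\psi^{(k)}|\le C_k\quad(k\ge3).
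\end{equation}
Here and in the rest of this section, constants do not depend on the spectrum.

Let $U$ be the Fourier multiplier $\widehat{Uf}(i\omega)=\Phi(i\omega)\hat f(i\omega)$. It is real, commutes with translations, and is unitary on $L^2$ and on the Sobolev space $H^1$. Its transpose is $U^{-1}$. By Eq.~\eqref{eq:psi}, it acts on the Schwartz space $\calS$ and on tempered distributions. The multipliers $(e^{\pm i\psi}-1)/(i\omega)$ also preserve $\calS$, so that
\begin{equation}\label{eq:steps}
f'\in\calS\quad\Longrightarrow\quad U^{\pm1}f-f\in\calS .
\end{equation}

Fix a smooth non-decreasing function $\Theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\phi(y)=\Theta(y)-\Theta(y-1)$, and write $f_L(x)=f(x/L)$ for $L\ge1$. Then
\begin{equation}\label{eq:slow}
\|U\Theta_L-\Theta_L\|_{H^1}\le CL^{-5/2},\qquad
|U\phi_L(x)-\phi_L(x)|\le\frac{CL^{-3}}{1+(x/L)^2}.
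\end{equation}
Indeed, the first norm is at most $\|\Theta_L'''\|_{H^1}/12$ by Eq.~\eqref{eq:psi}. As a function of $x/L$, the second difference has Fourier transform $(e^{i\psi(\omega/L)}-1)\hat\phi(i\omega)$. This transform and its first two derivatives have $L^1$ norms of order $L^{-3}$.

We now regard $w$ and $h$ as measures in the shifted variable
\begin{equation}
x=s-S_1,\qquad\text{and we set}\qquad \xi=t_{\fin}-S_1 .
\end{equation}
Thus $h$ is supported in $[-S_1,\infty)$ and equals $(r-1)\,dx$ on $(\xi,\infty)$, and $\hat h(z)=e^{S_1z}E(z)/z$. Let $\calG$ be the set of functions $g$ that vanish on $(-\infty,0]$ and satisfy $g-(r-1)\Theta\in H^1$.

\begin{lemma}\label{lem:causal}
(a) For every connection, $U^{-1}h$ is supported in $[0,\infty)$.

(b) If $g\in\calG$, then $h=Ug$ vanishes for $x\le-S_1$, and $\hat h=\Phi\hat g$ for $\re z>0$. If in addition $T_{\min}\le1+h\le T_{\max}$ and $h=r-1$ on $(\xi,\infty)$, then $1+h$ is the history of a connection of duration $S_1+\xi$, and
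\begin{equation}\label{eq:error}
|E(\lambda)|\le\|g\|_\infty|B(\lambda)|\quad\text{for all }\lambda>0 .
\end{equation}
\end{lemma}

\begin{proof}
(a) By the Riesz factorisation theorem~\cite{duren}, $F=E/[(1+z)B]$ is bounded and analytic for $\re z>0$. Let $\rho\in C_c^\infty(0,\infty)$. Then $(h*\rho)'$ is smooth and compactly supported, and $U^{-1}(h*\rho)'$ has transform $F\,(1+z)\hat\rho$. This belongs to the Hardy space of the right half-plane. By the Paley--Wiener theorem, $U^{-1}(h*\rho)$ is constant on $(-\infty,0)$, and the constant is zero by Eq.~\eqref{eq:steps}. It remains to let $\rho$ tend to a Dirac mass at the origin.

(b) Since $g'\in L^2(0,\infty)$ and $|B|\le1$ for $\re z\ge0$, the same theorem shows that $h'=Ug'$ vanishes for $x<-S_1$ and has Laplace transform $z\Phi\hat g$. Also $h-(r-1)\Theta\in H^1$, so $h\to0$ at $-\infty$. This proves the first claim. The rest follows from $E=Bz\hat g$ and $|\lambda\hat g(\lambda)|\le\|g\|_\infty$.
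\end{proof}

The next lemma allows us to remove a small error on a half-line. It is proved in Appendix~\ref{app:correction}.

\begin{lemma}\label{lem:correct}
(a) There are absolute constants $\xi_0$ and $C$ with the following property. For all $\xi\ge\xi_0$ and $e\in H^1$, there is $g_1\in H^1$ such that
\begin{equation}\label{eq:correct}
g_1=0\ \text{on }(-\infty,0],\qquad Ug_1=e\ \text{on }(\xi,\infty),\qquad\|g_1\|_{H^1}\le C\|e\|_{H^1}.
\end{equation}

(b) Let $\Sigma_N$ be spectra with $S_3=1$ and $\kappa_{\min}\to\infty$, and fix any $\xi\in\mathbb R$. Then the same conclusion holds for all large $N$, with $C$ independent of $N$ and $e$.
\end{lemma}

\subsection{Building a connection}\label{sec:upper}

Take $L\ge\max(\xi_0,1)$, $g_0=(r-1)\Theta_L$ and $e=Ug_0-g_0$. Apply Lemma~\ref{lem:correct}(a) with $\xi=L$, and set $g=g_0-g_1\in\calG$. Then
\begin{equation}
h=Ug=g_0+e-Ug_1
\end{equation}
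equals $r-1$ on $(L,\infty)$. The $H^1$ norm controls the supremum, so Eq.~\eqref{eq:slow} gives $\|h-g_0\|_\infty\le C|r-1|L^{-5/2}$. Since $1+g_0$ lies between $1$ and $r$, the function $1+h$ respects the temperature bounds once $L$ is large in terms of $r$, $T_{\min}$ and $T_{\max}$. Lemma~\ref{lem:causal}(b) then yields $t_{\min}\le S_1+L$. For later use, note that $\|g\|_\infty\le C|r-1|$.

\subsection{The lower bound}\label{sec:lower}

Consider any connection. We only use $w\ge0$, so the argument covers pulses of any strength. The functions $\phi_k(x)=\phi(x/L-k)$, $k\in\mathbb Z$, form a partition of unity, and $\phi_k$ is supported in $[kL,(k+2)L]$. Introduce the local mean temperatures
\begin{equation}
c_k=\frac1L\int\phi_k\,dw\ge0,\qquad c^*=\sup_kc_k<\infty .
\end{equation}
For $k\le-3$, Lemma~\ref{lem:causal}(a) gives $\int U\phi_k\,dh=0$. From Eq.~\eqref{eq:slow} and $|h|\le w+dx$ we obtain
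\begin{equation}\label{eq:local}
|c_k-1|=\frac1L\left|\int(U\phi_k-\phi_k)\,dh\right|
\le\frac{C}{L^3}\sum_j\frac{1+c_j}{1+(j-k)^2}\le\frac{C_1}{L^3}(1+c^*),\qquad k\le-3 .
\end{equation}
Choose $L$ so that $C_1L^{-3}\le1/2$ and $C_1L^{-3}(4+r)<|r-1|$. Suppose that $\xi<-3L$. Then $c_k=r$ for all $k\ge-3$, and Eq.~\eqref{eq:local} implies $c^*\le\max(r,3)$. The same equation at $k=-3$ now gives $|r-1|\le C_1L^{-3}(4+r)$, a contradiction. Hence $t_{\min}\ge S_1-3L$. Restoring the unit of time completes the proof of Theorem~\ref{th:sum}.

\section{Optimal controls for many modes}\label{sec:many}

The bath is ideal throughout this section. We first prove Eq.~\eqref{eq:main} for one sequence of spectra, and then show that all sequences share the same limit.

\subsection{Almost degenerate spectrum}\label{sec:laguerre}

Let $K_\xi$ be the operator with kernel $K$ on $L^2(\xi,\infty)$. It is compact and satisfies $0\le K_\xi\le1$. We use the following result of Tracy and Widom [Ref.~\cite{tw}, Eqs.~(1.2), (1.11), (1.12) and (1.15)]. On the half-line where $r\|K_\xi\|<1$, the solution of Eq.~\eqref{eq:PII} is smooth and
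\begin{equation}\label{eq:TW}
q_r(\xi)=\sqrt r\,\left[(1-rK_\xi)^{-1}\Ai\right](\xi),\qquad
\det(1-rK_\xi)=\exp\left[-\int_\xi^\infty(x-\xi)\,q_r(x)^2\,dx\right].
\end{equation}

Return for a moment to the variable $s$. Let the spectrum consist of the rate $\lambda=1$, repeated $2n$ times for heating and $2n-1$ times for cooling. In both cases $S_1=4n+O(1)$ and $S_3=16n+O(1)$. The natural scaling is therefore
\begin{equation}\label{eq:scaling}
s=4n+2ax,\qquad t_{\min}=4n+2a\xi_n,\qquad a=(2n)^{1/3},
\end{equation}
and $\xi_n$ is bounded by Theorem~\ref{th:sum}.

Let $\ell_k(s)=(-1)^kL_k(s)e^{-s/2}$ be the orthonormal Laguerre functions. Define
\begin{equation}
A_n(x)=a\,\ell_n(4n+2ax),\qquad K^{(n)}(x,y)=2a\sum_{k<n}\ell_k(4n+2ax)\,\ell_k(4n+2ay),
\end{equation}
with $\ell_k=0$ for negative arguments. Then $K^{(n)}$ is an orthogonal projection on $L^2(\mathbb R)$. For every $x_0$ and $j=0,1$,
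\begin{equation}\label{eq:edge}
\sup_{x\ge x_0}e^{x}\left|\partial_x^j(A_n-\Ai)\right|\to0,\qquad
\sup_{x,y\ge x_0}e^{x+y}\left|\partial_x^j(K^{(n)}-K)\right|\to0 .
\end{equation}
This is the classical soft-edge limit~\cite{szego,forrester}. Appendix~\ref{app:laguerre} derives it in this uniform form.

A connection of duration $\tau$ exists if and only if the functional
\begin{equation}
I_\tau(P)=\int_0^\infty P(s)\,e^{-s}\left(1-r\,1_{s>\tau}\right)ds
\end{equation}
is represented by a non-negative measure on $[0,\tau]$, namely $e^{-s}w$. The representation is required for polynomials of degree at most $2n-1$ (heating) or $2n-2$ (cooling). By the solution of the truncated Hausdorff moment problem~\cite{karlin}, the respective necessary and sufficient conditions are
\begin{subequations}
\begin{align}
&I_\tau(sP^2)\ge0,\quad I_\tau\big((\tau-s)P^2\big)\ge0 &&(\deg P\le n-1),\label{eq:heat}\\
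&I_\tau(P^2)\ge0,\quad I_\tau\big(s(\tau-s)R^2\big)\ge0 &&(\deg P\le n-1,\ \deg R\le n-2).\label{eq:cool}
\end{align}
\end{subequations}

\subsubsection{Heating: $r<1$}

The weight in $I_\tau$ is positive, so the first condition in Eq.~\eqref{eq:heat} always holds. Let $p_\tau$ be the orthogonal polynomial of degree $n$ for this weight. Its largest zero $z(\tau)$ is the maximum of $I_\tau(sP^2)/I_\tau(P^2)$ over $\deg P\le n-1$~\cite{szego}. The second condition thus reads $z(\tau)\le\tau$. Since $z$ is continuous and $z(0)>0$, we have $z(t_{\min})=t_{\min}$.

Normalise $f=p_\tau e^{-s/2}$ to have the same positive leading coefficient as $\ell_n$. Then $f(\tau)\ge0$ for all $\tau\ge t_{\min}$, with equality at $\tau=t_{\min}$. With $\tau=4n+2a\xi$ and $Q_n(x)=af(4n+2ax)$, the orthogonality of $p_\tau$ is equivalent to
\begin{equation}\label{eq:Qn}
Q_n(x)=A_n(x)+r\int_\xi^\infty K^{(n)}(x,y)\,Q_n(y)\,dy .
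\end{equation}
The integral operator has norm at most $r<1$. By Eqs.~\eqref{eq:TW} and \eqref{eq:edge}, the value $Q_n(\xi)$ therefore tends to $q_r(\xi)/\sqrt r$, locally uniformly in $\xi$.

Every limit point $\xi^*$ of $\xi_n$ thus satisfies $q_r(\xi^*)=0$ and $q_r\ge0$ on $(\xi^*,\infty)$. The zeros of $q_r$ are simple, by uniqueness for the differential equation. Hence $\xi^*$ is the largest zero, and $\xi_n\to X(r)$.

The function $X$ is continuous on $(0,1)$. Indeed, $q_r(\xi)$ is jointly continuous and changes sign at $X(r)$. It is positive to the right of this point, and it is positive on $[0,\infty)$ for every $r<1$ by the Neumann series in Eq.~\eqref{eq:TW}.

\subsubsection{Cooling: $r>1$}

Now $(\tau-s)(1-r1_{s>\tau})\ge0$, so the second condition in Eq.~\eqref{eq:cool} always holds. The first says that $K^{(n)}$, restricted to $L^2(\xi,\infty)$, has norm at most $1/r$. Equality holds at $\xi=\xi_n$ by continuity. By Eq.~\eqref{eq:edge}, every limit point $\xi^*$ obeys
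\begin{equation}\label{eq:norm}
\|K_{\xi^*}\|=1/r .
\end{equation}
The norm $\|K_\xi\|$ is continuous and strictly decreasing in $\xi$. If it took the same value at $\xi<\xi'$, a top eigenfunction of $K_{\xi'}$, extended by zero, would be an eigenfunction of $K_\xi$. This is impossible, because such eigenfunctions are analytic.

Thus Eq.~\eqref{eq:norm} determines $\xi^*$ as a continuous function of $r$. By Eq.~\eqref{eq:TW}, $q_r$ is smooth on $(\xi^*,\infty)$. It is unbounded as $\xi\downarrow\xi^*$, where the determinant vanishes. Solutions of Painlev\'e II are meromorphic, so $\xi^*$ is the largest pole. Again, $\xi_n\to X(r)$.

\subsection{Arbitrary spectrum}\label{sec:universal}

Let $\Sigma_N$ be any sequence as in Theorem~\ref{th:painleve}. We use the units of Sec.~\ref{sec:delay}, in which $\kappa_{\min}\to\infty$. Expanding Eq.~\eqref{eq:B} gives $\ln\Phi_N(z)=-z^3/12+O(|z|^5\kappa_{\min}^{-2})$ for $|z|\le\kappa_{\min}$. Hence
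\begin{equation}\label{eq:Phiinf}
\Phi_N(z)\to\Phi_\infty(z)=e^{-z^3/12}
\end{equation}
locally uniformly in the complex plane. The corresponding operator $U_\infty$ is the convolution with $2^{2/3}\Ai(2^{2/3}x)$. Equations~\eqref{eq:psi} and \eqref{eq:Phiinf} imply that
\begin{equation}\label{eq:Uconv}
(U_N-U_\infty)f\to0\ \text{ in }\calS\quad\text{whenever }f'\in\calS .
\end{equation}

A measure is \emph{translation bounded} if its total variation on unit intervals is bounded. We define a \emph{limit connection} for $(r,\xi)$ to be a translation bounded measure $w\ge0$ that equals $r\,dx$ on $(\xi,\infty)$ and is such that $U_\infty^{-1}(w-dx)$ is supported in $[0,\infty)$. This notion makes no reference to the spectra. Below, $\rho\ge0$ is a smooth function with unit integral and support in $(0,\delta)$, where $\delta\le1$.

\begin{lemma}\label{lem:regular}
Let $h$ be a translation bounded measure that equals $c\,dx$ on $(\xi,\infty)$, and suppose that $g=U_\infty^{-1}h$ is supported in $[0,\infty)$.

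(a) Both $h*\rho-c\,\Theta$ and $g*\rho-c\,\Theta$ belong to $\calS$.

(b) If $c=0$ and $h\ge0$, then $h=0$.
\end{lemma}

\begin{proof}
(a) We have $h*\rho=g*(U_\infty\rho)$, where $U_\infty\rho\in\calS$ and $g$ is tempered with support in $[0,\infty)$. This function decays rapidly at $-\infty$, together with all its derivatives, and it equals $c$ for $x>\xi+\delta$. The claim for $g*\rho$ follows from Eq.~\eqref{eq:steps}.

(b) Let $f=h*\rho\ge0$ and $v=g*\rho$, both in $\calS$. Then $\hat f$ is analytic for $\re z<0$, and $\Phi_\infty\hat v$ is analytic for $\re z>0$. They are continuous up to the imaginary axis and agree on it, so they form an entire function. The Laplace transform of a non-negative function is singular at any finite end of its real interval of convergence~\cite{widder}. The integral defining $\hat f$ must therefore converge everywhere. For $z>0$ we get
\[
e^{-(\xi+1)z}\int f\,dx\le\hat f(z)\le e^{-z^3/12}\,\|v\|_{L^1}.
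\]
Letting $z\to\infty$ gives $f=0$, and hence $h=0$.
\end{proof}

The next two lemmas pass from actual connections to limit connections and back.

\begin{lemma}\label{lem:compact}
Let $w_N$ be the histories of connections for $\Sigma_N$, with ratio $r$ and durations $S_1+\xi_N$, where $\xi_N\to\xi\in\mathbb R$. Then the $w_N$ are uniformly translation bounded, and each vague limit point is a limit connection for $(r,\xi)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:causal}(a), $\int U_Nf\,dh_N=0$ for all $f\in C_c^\infty(-\infty,0)$. By Eq.~\eqref{eq:Uconv}, such identities pass to vague limits of uniformly translation bounded measures. It is thus enough to bound the numbers $c_N^*$ of Sec.~\ref{sec:lower}, for a fixed $L$ with $C_1L^{-3}\le1/2$.

Suppose that $c_N^*\to\infty$ along a subsequence. We have $c_k\le(3+c_N^*)/2$ for $k\le-3$ by Eq.~\eqref{eq:local}, and $c_k=r$ for $kL>\xi_N$. For large $N$, the supremum is therefore attained in a fixed finite range of $k$. Hence $h_N/c_N^*$ has a non-zero vague limit point. This limit is non-negative, translation bounded and zero on $(\xi,\infty)$, and it annihilates $U_\infty f$ for all the above $f$. This contradicts Lemma~\ref{lem:regular}(b).
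\end{proof}

\begin{lemma}\label{lem:recover}
Suppose that there is a limit connection for $(r',\xi)$, and let $r$ lie strictly between $1$ and $r'$. Then, for the ratio $r$ and any sequence $\Sigma_N$ as above, $\limsup_N(t_{\min}-S_1)\le\xi$.
\end{lemma}

\begin{proof}
Write $r-1=\gamma(r'-1)$ with $0<\gamma<1$, and let $w$ be the limit connection. Set $h_0=\gamma\,(w-dx)*\rho$ and $g_0=U_\infty^{-1}h_0$. Then $1+h_0\ge1-\gamma>0$, and $h_0=r-1$ on $(\xi+\delta,\infty)$. By Lemma~\ref{lem:regular}(a), $g_0\in\calG$ and $g_0'\in\calS$. Hence $e_N=U_Ng_0-h_0\to0$ in $H^1$, by Eq.~\eqref{eq:Uconv}.

Apply Lemma~\ref{lem:correct}(b) to $e_N$ on $(\xi+\delta,\infty)$, and call the result $g_{1,N}$. The function $h_N=U_N(g_0-g_{1,N})$ equals $r-1$ on that half-line and tends uniformly to $h_0$. Thus $1+h_N\ge0$ for large $N$, and Lemma~\ref{lem:causal}(b) gives $t_{\min}\le S_1+\xi+\delta$. Finally, $\delta$ is arbitrary.
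\end{proof}

We can now prove Eq.~\eqref{eq:main}. By Sec.~\ref{sec:laguerre} and Lemma~\ref{lem:compact}, there is a limit connection for $(r',X(r'))$ for every positive $r'\ne1$. Lemma~\ref{lem:recover} and the continuity of $X$ then give $\limsup_N(t_{\min}-S_1)\le X(r)$ for $\Sigma_N$.

Conversely, let $\xi$ be a limit point of $t_{\min}-S_1$ along $\Sigma_N$, which is finite by Theorem~\ref{th:sum}. Lemma~\ref{lem:compact} provides a limit connection for $(r,\xi)$. Lemma~\ref{lem:recover}, applied this time to the almost degenerate spectra, gives $X(r'')\le\xi$ for all $r''$ strictly between $1$ and $r$. Letting $r''\to r$ yields $X(r)\le\xi$.

\subsection{The heating pulses}

By Lemma~\ref{lem:compact}, the last claim of Theorem~\ref{th:painleve} reduces to the following: any limit connection $w$ for $(r,X)$ is carried, on $(-\infty,X]$, by the zeros of $Q$. We test $w$ against functions built from the almost degenerate problem.

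For heating, let $Q_n$ solve Eq.~\eqref{eq:Qn} at $\xi=\xi_n$, so that $Q_n(\xi_n)=0$. Put $P_n=Q_n^2/(\xi_n-x)$ and $P=Q^2/(X-x)$. The orthogonality of $p_\tau$ gives $\int P_n=r\int_{\xi_n}^\infty P_n$.

For cooling, put $Q_n=r\int_X^\infty K^{(n)}(\cdot,y)Q(y)\,dy$, $P_n=Q_n^2$ and $P=Q^2$. Since $K^{(n)}$ is a projection, $\int P_n=r\int_X^\infty QQ_n$.

In both cases $P$ is continuous, and $P\ge0$ on $(-\infty,X]$. By Eq.~\eqref{eq:edge}, $P_n\to P$ almost everywhere, with $|P_n|\le Ce^{-x}$ on each half-line $[x_0,\infty)$. Moreover, $P_n\ge0$ on $(-\infty,X-1)$ for large $n$, and
\begin{equation}\label{eq:Pn}
\int P_n\,dx\to r\int_X^\infty P\,dx .
\end{equation}
In particular, the $P_n$ are bounded in $L^1$.

Let $h=w-dx$ and $g_0=U_\infty^{-1}(h*\rho)\in\calG$. Let $U_n$ be the operator for the $2n$-fold rate. In the variable $s>0$, $P_n$ is $e^{-s}$ times a polynomial of degree less than $2n$. Lemma~\ref{lem:causal}(b) therefore gives $\int P_n\,U_ng_0\,dx=0$. Since $U_ng_0\to h*\rho$ uniformly, it follows that $\int P_n\,(h*\rho)\,dx\to0$.

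Add this relation to Eq.~\eqref{eq:Pn}. Let first $n\to\infty$ and then $\delta\to0$, using each time Fatou's lemma to the left of $X-1$ and dominated convergence to the right. We obtain
\begin{equation}
\int P\,dw\le r\int_X^\infty P\,dx,\qquad\text{that is,}\qquad\int_{(-\infty,X]}P\,dw\le0 .
\end{equation}
On $(-\infty,X]$, the function $P$ is non-negative and vanishes exactly at the zeros of $Q$, which are isolated. This completes the proof of Theorem~\ref{th:painleve}.

\section{Acceleration factor for a band}\label{sec:band}

We return to the original units and to the variable $s$. Put $\lambda_\pm=2\kappa_\pm$, $k=\kappa_-/\kappa_+$ and $\Lambda=\ln(1/\epsilon)$. Let $u$ be the harmonic measure of $J=[\lambda_-,\lambda_+]$ in the right half-plane. This is the bounded function that is harmonic off $J$, equals $1$ on $J$, and vanishes on the imaginary axis. The Schwarz--Christoffel map of the first quadrant onto a rectangle (a half-strip if $k=0$) gives
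\begin{equation}
u(z)=\frac1{\mathbf K(k)}\re\int_0^{z/\lambda_-}\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}},\qquad u(\bar z)=u(z).
\end{equation}
Its slope at the origin, along the real axis, is $u_1=1/[\lambda_-\mathbf K(k)]$. Since $t_R=\Lambda/\lambda_-$, Theorem~\ref{th:band} asserts that $t_{\min}(\epsilon)/\Lambda\to u_1$.

\subsection{Building a protocol}

Suppose first that $\lambda_+<\infty$. Then $u$ is the Green potential of a finite positive measure $\nu$ on $J$~\cite{ransford},
\begin{equation}
u(z)=\int\ln\left|\frac{\lambda+z}{\lambda-z}\right|\nu(d\lambda),\qquad\text{so that}\qquad u_1=\int\frac2\lambda\,\nu(d\lambda).
\end{equation}
Let $|\nu|$ be its mass. Choose $n$ rates in $J$ whose empirical distribution tends to $\nu/|\nu|$ as $n\to\infty$, and let $B_n$ be their product~\eqref{eq:B}. The function $\ln|(\lambda-z)/(\lambda+z)|$ is upper semicontinuous on $J\times J$, and $u=1$ on $J$. Therefore
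\begin{equation}
\limsup_{n\to\infty}\frac1n\ln\max_J|B_n|\le-\frac1{|\nu|},\qquad \frac{S_1}{n}\to\frac{u_1}{|\nu|},\qquad S_3=O(n).
\end{equation}
Apply to the whole band the protocol that Sec.~\ref{sec:upper} builds for these $n$ rates. Its duration is $S_1+O(n^{1/3})$, and Eq.~\eqref{eq:error} gives $|E|\le C|r-1||B_n|$ on the positive axis. For any $\delta>0$, the choice $n=\lceil(1+\delta)|\nu|\Lambda\rceil$ satisfies Eq.~\eqref{eq:tolerance} when $\epsilon$ is small. Hence $\limsup t_{\min}(\epsilon)/\Lambda\le u_1$.

If $\lambda_+=\infty$, use the protocol for a finite band $[\lambda_-,b]$. Its error is at most $C|r-1|$ for all rates. Then wait at $T=1$ for a time $(\Lambda+\ln C)/b$, which takes care of the rates above $b$. This gives $\limsup t_{\min}(\epsilon)/\Lambda\le1/[\lambda_-\mathbf K(\lambda_-/b)]+1/b$, and the right-hand side tends to $u_1$ as $b\to\infty$.

\subsection{The lower bound}

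Fix $0<\alpha<\alpha_1<\alpha_2<u_1$. Suppose that, along a sequence $\epsilon\to0$, there are protocols of duration $\alpha\Lambda$ satisfying Eq.~\eqref{eq:tolerance}. By Eq.~\eqref{eq:Ebound} and the two-constants theorem~\cite{ransford},
\begin{equation}\label{eq:two}
|E(z)|\le M|1+z|\,e^{-\Lambda u(z)},\qquad\re z>0 .
\end{equation}
The function $u$ vanishes on the imaginary axis and extends harmonically across it. There is thus $\omega_0>0$ such that $u(\delta+i\omega)\ge\alpha_2\delta$ whenever $0<\delta\le\omega_0$ and $|\omega|\le\omega_0$. Fix $\delta\le\omega_0$ so small that $\alpha_1\delta+\delta^2/2<\min(\alpha_2\delta,\omega_0^2/4)$. Then there is $c>0$ such that
\begin{equation}\label{eq:exponent}
\alpha_1\delta+\frac{\delta^2-\omega^2}{2}-u(\delta+i\omega)\le-c-\frac{\omega^2}4\quad\text{for all real }\omega .
\end{equation}

Let $G$ be the centred Gaussian density with variance $\Lambda$, and let $H=h*G$. Laplace inversion on the line $z=\delta+i\omega$, together with Eqs.~\eqref{eq:two} and \eqref{eq:exponent}, gives
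\begin{equation}\label{eq:H}
|H(s)|=\left|\frac1{2\pi}\int e^{zs+\Lambda z^2/2}\,\frac{E(z)}z\,d\omega\right|\le CMe^{-c\Lambda}\quad\text{for }s\le\alpha_1\Lambda .
\end{equation}

Positivity now bounds $M$. Integrate $w*G=1+H$ over $[0,\alpha_1\Lambda]$. For large $\Lambda$, each point of $[0,\alpha\Lambda]$ sends at least one third of its mass into this interval. Hence
\[
w([0,\alpha\Lambda])\le3\alpha_1\Lambda\left(1+CMe^{-c\Lambda}\right),
\]
which implies $M=O(\Lambda)$. Equation~\eqref{eq:H} then gives $H(\alpha_1\Lambda)\to0$.

On the other hand, $h=(r-1)\,ds$ for $s>\alpha\Lambda$, so that $H(\alpha_1\Lambda)=r-1+O(\Lambda e^{-(\alpha_1-\alpha)^2\Lambda/2})$. This contradicts $r\ne1$. Therefore $\liminf t_{\min}(\epsilon)/\Lambda\ge u_1$, and Theorem~\ref{th:band} is proved.

\section{Discussion}\label{sec:discussion}

Free relaxation and exact control are governed by different time scales. In a quench the modes relax in parallel, and the slowest one sets the pace. When a single temperature must bring all of them exactly to equilibrium, their relaxation times add up. This quantifies the cost of additional variables observed in Refs.~\cite{prados,patron}. It also shows that, for many modes, almost degenerate ones cost as much as well-separated ones, since Eq.~\eqref{eq:sum} does not involve the gaps. Widening the temperature range, even to the ideal bath, affects only the term of order $S_3^{1/3}$.

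As an example, take a chain of $N$ beads with free ends, joined by springs $k_1>0$ and pinned by springs $k_0>0$. Its stiffnesses are $k_0+4k_1\sin^2(\pi p/2N)$, with $0\le p<N$. Theorem~\ref{th:sum} gives
\begin{equation}
t_{\min}=\frac{N}{\sqrt{k_0(k_0+4k_1)}}+O(N^{1/3}),
\end{equation}
although $t_R$ is independent of $N$. Among infinite systems, a string with $\kappa_p\propto p^2$ admits an exact connection. A spectrum whose distinct values grow linearly with $p$ does not.

Theorem~\ref{th:band} describes large finite systems, provided that $N\to\infty$ is taken before $\epsilon\to0$. Indeed, let the spectra lie in a band and become dense in it. For protocols of a common duration, Eq.~\eqref{eq:tolerance} for one mode near $\kappa_-$ bounds the total mass of $T\,dt$. A weak limit of these protocols then satisfies Eq.~\eqref{eq:tolerance} on the whole band. Hence $t_{\min}(\epsilon)$ converges to its value for the band. The resulting acceleration factor is independent of all the temperatures. It diverges only logarithmically for a narrow band, and it falls to $\pi/2$ for a broad one.

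These conclusions apply beyond Brownian particles. Consider a controllable finite-dimensional system $\dot{\mathbf y}=-A\mathbf y+\mathbf b\,T(t)$, where $A$ has real positive eigenvalues. Two steady states are connected when $\hat h(A)\mathbf b=0$, that is, when $E$ vanishes at the eigenvalues with their multiplicities. Theorems~\ref{th:sum} and \ref{th:painleve} thus hold with $S_1=2\operatorname{tr}A^{-1}$ and $S_3=8\operatorname{tr}A^{-3}$. This class contains the discretised heat equation with one boundary control~\cite{ltz21} and the linearised Sonine equations of the granular gas~\cite{ruiz}.

Several questions remain open. We have not obtained a rate of convergence in Eq.~\eqref{eq:main}, the limiting strengths of the pulses, or the counterpart of $X(r)$ for finite $T_{\max}$. Our proofs also rely on linear evolution equations with real rates. They do not cover anharmonic potentials, oscillating modes, or the non-linear kinetic equation.

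\appendix

\section{Removal of the error on a half-line}\label{app:correction}

Here we prove Lemma~\ref{lem:correct}. Let $\eta(x)=\Theta(x-\xi+1)$ and $\zeta=1-\Theta$, regarded as multiplication operators, and define
\begin{equation}
R=(\eta U\zeta)(\zeta U^{-1}\eta).
\end{equation}
Suppose that $f-Rf=e$, and set $g_1=(1-\zeta^2)U^{-1}(\eta f)$. Then $g_1$ vanishes on $(-\infty,0]$ and $\|g_1\|_{H^1}\le C\|f\|_{H^1}$. On $(\xi,\infty)$, where $\eta=1$, we have $Ug_1=f-Rf=e$. It is therefore enough to bound $(1-R)^{-1}$ on $H^1$.

The function $\Phi$ is analytic and bounded in the strip $-1\le\re z\le0$, and $1/\Phi(z)=\Phi(-z)$. Shifting the contour in the Fourier inversion formula gives
\begin{equation}\label{eq:factor}
\eta U\zeta=(\eta e^{-x})\,V_+\,(e^{x}\zeta),\qquad \zeta U^{-1}\eta=(\zeta e^{x})\,V_-\,(e^{-x}\eta),
\end{equation}
where $V_\pm$ is the multiplier with symbol $\Phi(-1\pm i\omega)$. The same identities hold for $U_\infty$. Moreover,
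\begin{equation}\label{eq:monotone}
|\Phi(-1+i\omega)|^2=e^{-2S_1}\prod_\beta\frac{(\lambda_\beta+1)^2+\omega^2}{(\lambda_\beta-1)^2+\omega^2}
\end{equation}
decreases with $|\omega|$, and $\ln\Phi(-1)=2\sum_\beta[\operatorname{artanh}(1/\lambda_\beta)-1/\lambda_\beta]\le1/9$. On $H^1$, multiplication by $e^x\zeta$ has norm at most $C$, and multiplication by $e^{-x}\eta$ has norm at most $Ce^{-\xi}$. Hence $\|R\|\le Ce^{-2\xi}$, and part (a) follows from the Neumann series.

For part (b), note that $|\Phi_\infty(-1+i\omega)|=e^{1/12-\omega^2/4}$ tends to zero at infinity. The monotonicity in Eq.~\eqref{eq:monotone} then makes the convergence~\eqref{eq:Phiinf} uniform on the whole line $\re z=-1$. By Eq.~\eqref{eq:factor}, $R_N\to R_\infty$ in operator norm on $H^1$.

It remains to show that $1-R_\infty$ is invertible. The kernel of $\eta U_\infty\zeta$ is a Schwartz function on the plane, because $\Ai$ decays faster than any exponential at $+\infty$. Thus $R_\infty$ is compact, and injectivity suffices. If $f=R_\infty f$, then in $L^2$
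\[
\|f\|^2=\|\zeta U_\infty^{-1}\eta f\|^2\le\|U_\infty^{-1}\eta f\|^2=\|\eta f\|^2\le\|f\|^2 .
\]
Equality forces $v=U_\infty^{-1}\eta f$ to vanish on $(1,\infty)$. By the decay of $\Ai$, the convolution $U_\infty v=\eta f$ is then an entire function. It vanishes on a half-line, so $\eta f=0$ and $f=R_\infty f=0$.

\section{Laguerre functions at the edge}\label{app:laguerre}

Here we prove Eq.~\eqref{eq:edge}. The Laplace transform of $\ell_k$ is $(1/2-z)^k/(1/2+z)^{k+1}$. For $s>0$, it follows that $b_k\equiv\ell_k/2+\ell_k'$ satisfies $b_0=0$ and $b_{k+1}=\ell_k/2-\ell_k'$. Hence
\[
(\partial_s+\partial_{s'})\,\ell_k(s)\ell_k(s')=b_k(s)b_k(s')-b_{k+1}(s)b_{k+1}(s').
\]
Summing over $k<n$ and integrating along the diagonal direction gives
\begin{equation}\label{eq:hankel}
K^{(n)}(x,y)=\int_0^\infty D_n(x+v)D_n(y+v)\,dv,\qquad D_n=A_n+A_n'/a .
\end{equation}

For $a\ge2$ and $x>-a^2$, Laplace inversion yields
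\begin{equation}
A_n(x)=\frac1{2\pi i}\int_\Gamma e^{zx}\,\Psi_n(z)\,\frac{a\,dz}{a+z},\qquad\Psi_n(z)=e^{a^2z}\left(\frac{a-z}{a+z}\right)^n .
\end{equation}
The contour $\Gamma$ runs counterclockwise around $-a$. It consists of the segment $z=-1+i\omega$, $|\omega|\le a$, and the two rays $z=-t\pm ia$, $t\ge1$. On it, $|a/(a+z)|\le2$.

Since $a^3=2n$, we have $\Psi_n(z)\to e^{-z^3/3}$ locally uniformly. On the segment,
\[
\ln\frac{|\Psi_n(-1+i\omega)|}{\Psi_n(-1)}=-n\int_{-1}^1\frac{\omega^2\,dv}{(a+v)[(a+v)^2+\omega^2]}\le-\frac{\omega^2}{10}.
\]
On the rays,
\[
\ln|\Psi_n|=-a^2t+n\int_{-t}^{t}\frac{(a+v)\,dv}{(a+v)^2+a^2}\le-\frac{a^2t}2 .
\]
For $x\ge x_0$, we have $e^x|e^{zx}|=1$ on the segment and $e^x|e^{zx}|\le e^{(t-1)|x_0|}$ on the rays. Recall that $\Ai(x)=(2\pi i)^{-1}\int_{\re z=-1}e^{zx-z^3/3}\,dz$. Dominated convergence now shows that $e^x\partial_x^j(A_n-\Ai)\to0$ uniformly on $[x_0,\infty)$, for every $j\ge0$. The same then holds for $D_n$, and Eq.~\eqref{eq:hankel} gives the statement for the kernel.

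\end{document}
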